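# A note on the oracle property of efficient adaptive shrinkage in the proportional hazards model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the theorem of Zou (2008) that the efficient-adaptive-shrinkage estimator in the Cox model has the oracle property. The assumptions are unchanged: a fixed number of covariates, the usual regularity conditions for partial likelihood, and two rate conditions on the regularization parameter. The proof makes two comparisons between values of the criterion, both using the orthogonal projection onto the true submodel in the metric of the observed information. It requires no epiconvergence, Karush–Kuhn–Tucker conditions, analysis of signs or preliminary rate of convergence for the penalized estimator. The same comparisons give consistent selection simultaneously over a stretch of the regularization path.

*Some key words*: Adaptive lasso; Exact penalization; Least squares approximation; Oracle property; Orthogonal projection; Variable selection.

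## 1. INTRODUCTION

This note concerns the large-sample theory of penalized estimation in the proportional hazards model. An estimator has the oracle property of Fan & Li (2001) if it finds the true submodel with probability tending to one and estimates the nonzero coefficients as precisely, in the limit, as the fit of that submodel. Zou (2006) proved this for the adaptive lasso in regression, and Zhang & Lu (2007) treated the Cox model. Zou (2008) replaced the log partial likelihood by its quadratic approximation, which makes the solution path piecewise linear, and proved that the property is retained. Wang & Leng (2007) studied the same construction for general loss functions.

The proofs known to us all obtain the exact zeros from the first-order conditions of a nonsmooth optimization problem, and these conditions take some preparation to use. Zou (2008) first finds the limiting distribution by epiconvergence. Wang & Leng (2007) and Suzuki & Yoshida (2018) first establish a rate of convergence. In linear regression, Huang et al. (2008) and Zhang et al. (2008) work with a candidate solution whose signs are prescribed, and must then verify it.

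Can the theorem be read directly from the fact that the estimator minimizes its criterion? We show that it can. With probability tending to one, projection onto the true submodel lowers the criterion at every point outside that submodel, so the estimator lies inside. There, Pythagoras' theorem places it close to the projection of Cox's estimator.

## 2. BACKGROUND

In the model of Cox (1972), an individual with covariates $x\in\mathbb R^p$ has hazard $h_0(t)\exp(\beta_0^{\mathrm T}x)$. Both $p$ and $\beta_0$ are fixed. Order the covariates so that the nonzero coefficients have indices $\mathcal A=\{1,\ldots,s\}$, where $s<p$. Subscripts $\mathcal A$ and $\mathcal A^c$ pick out subvectors and submatrices.

For a sample of size $n$, let $\hat\beta^{\mathrm C}$ maximize the partial likelihood, and let $H$ be the Hessian of the negative log partial likelihood at $\hat\beta^{\mathrm C}$. For $\lambda>0$ and a fixed $\gamma>0$, the efficient-adaptive-shrinkage estimator $\hat\beta^{\mathrm E}$ minimizes

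$$
Q(\beta)=\frac12(\beta-\hat\beta^{\mathrm C})^{\mathrm T}H(\beta-\hat\beta^{\mathrm C})+\sum_{j=1}^p w_j|\beta_j|,\qquad w_j=\frac{\lambda}{|\hat\beta^{\mathrm C}_j|^{\gamma}}. \tag{1}
$$

If $\hat\beta^{\mathrm C}_j=0$, we take $w_j=\infty$ and $\infty\times0=0$. The selected model is $\hat{\mathcal A}=\{j:\hat\beta^{\mathrm E}_j\ne0\}$.

Zou (2008) works under the regularity conditions of Andersen & Gill (1982, § 3). We use only two of their classical conclusions about the unpenalized fit: for a positive-definite information matrix $I=I(\beta_0)$,

$$
\sqrt n(\hat\beta^{\mathrm C}-\beta_0)\to N(0,I^{-1})\ \text{ in distribution},\qquad H/n\to I\ \text{ in probability}. \tag{2}
$$

In particular, with probability tending to one, $\hat\beta^{\mathrm C}$ exists and $H$ is positive definite, so that (1) has a minimizer. Off this event $\hat\beta^{\mathrm E}$ may be defined arbitrarily.

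Three established routes lead from (2) to the oracle property. Zou (2008) shows that a rescaled version of (1) converges to a random function that is infinite off a subspace. He passes to the minimizers by the epiconvergence theory of Geyer (1994) and Knight & Fu (2000), and then rules out false selections by a stationarity equation.

The second route has three stages, set out for (1) in Theorems 1–3 of Suzuki & Yoshida (2018). One proves root-$n$ consistency, uses it to contradict stationarity in the null coordinates, and solves the stationarity equations in the other coordinates once these are known to be nonzero.

The third route, the shortest we know, is the primal–dual witness construction; see Wainwright (2009) and, for adaptive weights, Lemma 2.4 of Zhang et al. (2008). One solves the stationarity equations on $\mathcal A$ with guessed signs, checks that the solution has those signs, and checks the subgradient inequalities on $\mathcal A^c$. Sufficiency of the Karush–Kuhn–Tucker conditions and uniqueness of the minimizer then identify the candidate with the estimator.

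## 3. THE PROJECTION METHOD

### 3·1. *Main idea*

Give $\mathbb R^p$ the inner product $\langle u,v\rangle=u^{\mathrm T}Hv$, with norm $\|\cdot\|$. Let $P$ be the orthogonal projection, in this inner product, onto the true submodel $M=\{\beta:\beta_{\mathcal A^c}=0\}$. Then

$$
Q(\beta)=\frac12\|\beta-\hat\beta^{\mathrm C}\|^2+J_1(\beta)+J_2(\beta),\qquad
J_1(\beta)=\sum_{j\leqslant s}w_j|\beta_j|,\quad J_2(\beta)=\sum_{j>s}w_j|\beta_j|.
$$

Consider moving from any $\beta$ to $P\beta$. Per unit of distance travelled, the quadratic term rises by at most $\|\hat\beta^{\mathrm C}-\beta_0\|$, which is bounded in probability. Under the rate conditions of Theorem 1, $J_1$ rises by at most a vanishing amount and $J_2$ falls by a diverging amount. The move therefore lowers $Q$.

The choice of projection matters. If one simply sets $\beta_{\mathcal A^c}$ to zero, as in Lemma 1 of Fan & Li (2001), the change in $Q$ involves the cross term $\beta_{\mathcal A^c}^{\mathrm T}H_{\mathcal A^c\mathcal A}(\beta-\hat\beta^{\mathrm C})_{\mathcal A}$. This cannot be bounded until $\beta_{\mathcal A}$ has been localized, which is why that argument needs a rate of convergence. With $P$, orthogonality removes the dependence on the position within $M$.

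Comparing a point with its nearest point in a constraint set is the idea behind exact penalization of Lipschitz functions; see Clarke (1983, Proposition 2.4.3) and Burke (1991). Our second comparison, made inside $M$, is a form of the basic inequality of lasso theory (Bühlmann & van de Geer, 2011, Ch. 6). Neither device is new. What we have not seen before is their use in the information metric as a complete proof of the oracle property. No result from these sources is needed below.

### 3·2. *Asymptotic theory*

The following is Theorem 1 of Zou (2008), where $I_{\mathcal A\mathcal A}$ is written $I(\beta_{1,0})$.

**THEOREM 1.** *Assume* (2), *fix* $\gamma>0$, *and take* $\lambda=\lambda_n$ *in* (1), *where* $\lambda_nn^{-1/2}\to0$ *and* $\lambda_nn^{(\gamma-1)/2}\to\infty$. *Then*

$$
\sqrt n(\hat\beta^{\mathrm E}-\beta_0)_{\mathcal A}\to N\{0,(I_{\mathcal A\mathcal A})^{-1}\}\quad\textit{in distribution}, \tag{3}
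$$

$$
\sqrt n\,\hat\beta^{\mathrm E}_{\mathcal A^c}\to0\quad\textit{in probability}, \tag{4}
$$

*and* $\mathrm{pr}(\hat{\mathcal A}=\mathcal A)\to1$.

The Appendix contains the whole proof. It opens with the orders of magnitude of the weights and closes with the normal limit of a linear statistic, two ingredients that all three routes of § 2 also need. The rest of each route is replaced by the inequalities (A2) and (A3). In contrast to the witness construction, there are no optimality conditions to derive, no penalized equations to solve, no signs to check and no appeal to uniqueness. Even convexity of the penalty goes unused: we need only that $J_1$ is Lipschitz with a small constant, and that $J_2$ vanishes on $M$ and grows steeply with the distance from $M$.

### 3·3. *Tuning*

The two inequalities are deterministic, so they can be applied to many values of $\lambda$ at once, including values too large for Theorem 1. Write $\hat{\mathcal A}(\lambda)$ for the model selected at $\lambda$.

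**COROLLARY 1.** *Assume* (2), *fix* $\gamma>0$, *and let* $\lambda_n\leqslant\mu_n$ *satisfy* $\lambda_nn^{(\gamma-1)/2}\to\infty$ *and* $\mu_n/n\to0$. *Then*

$$
\mathrm{pr}\{\hat{\mathcal A}(\lambda)=\mathcal A\ \textit{ for all }\ \lambda\in[\lambda_n,\mu_n]\}\to1.
$$

Thus any data-driven choice of $\lambda$ confined to such an interval selects consistently. For linear regression with $\gamma=1$, selection consistency along deterministic sequences in this range is contained in Theorem 6 of Amann & Schneider (2018).

## APPENDIX

*Proof of Theorem* 1. By (2) and the equivalence of norms on $\mathbb R^p$, there is a constant $k$ such that, with probability tending to one, $H$ is positive definite, $\hat\beta^{\mathrm C}_j\neq0$ for $j\leqslant s$, and

$$
k^{-1}\|v\|\leqslant\sqrt n\sum_{j=1}^p|v_j|\leqslant k\|v\|\qquad(v\in\mathbb R^p). \tag{A1}
$$

We work on this event. Put $z=\|\hat\beta^{\mathrm C}-\beta_0\|$ and

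$$
a=\frac{k\max_{j\leqslant s}w_j}{\sqrt n}=\frac{k\lambda_nn^{-1/2}}{\min_{j\leqslant s}|\hat\beta^{\mathrm C}_j|^\gamma},\qquad
b=\frac{\min_{j>s}w_j}{k\sqrt n}=\frac{\lambda_nn^{(\gamma-1)/2}}{k\max_{j>s}|\sqrt n\hat\beta^{\mathrm C}_j|^\gamma},
$$

with $a=0$ if $s=0$. The hypotheses give $z=O_P(1)$, and $a\to0$ and $b\to\infty$ in probability, so $\mathrm{pr}(b>a+z)\to1$. By (A1), $J_1$ is Lipschitz with constant $a$ for the norm $\|\cdot\|$. Also $J_2(\beta)\geqslant b\|(0,\beta_{\mathcal A^c})\|\geqslant b\|\beta-P\beta\|$, because $P\beta$ is the point of $M$ nearest to $\beta$.

Take any $\beta\notin M$. The vector $d=\beta-P\beta$ is orthogonal to $P\beta-\beta_0\in M$, so $\langle d,P\beta-\hat\beta^{\mathrm C}\rangle=\langle d,\beta_0-\hat\beta^{\mathrm C}\rangle\geqslant-z\|d\|$. Hence

$$
Q(\beta)-Q(P\beta)=\frac12\|d\|^2+\langle d,P\beta-\hat\beta^{\mathrm C}\rangle+J_1(\beta)-J_1(P\beta)+J_2(\beta)\geqslant(b-a-z)\|d\|. \tag{A2}
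$$

When $b>a+z$ this is positive, and therefore $\hat\beta^{\mathrm E}\in M$. In that case, with $\tilde\beta=P\hat\beta^{\mathrm C}$, Pythagoras' theorem turns $Q(\hat\beta^{\mathrm E})\leqslant Q(\tilde\beta)$ into

$$
\frac12\|\hat\beta^{\mathrm E}-\tilde\beta\|^2\leqslant J_1(\tilde\beta)-J_1(\hat\beta^{\mathrm E})\leqslant a\|\hat\beta^{\mathrm E}-\tilde\beta\|. \tag{A3}
$$

Thus, with probability tending to one, $\hat\beta^{\mathrm E}_{\mathcal A^c}=0$ and $\|\hat\beta^{\mathrm E}-\tilde\beta\|\leqslant2a$. This proves (4) and, by (A1), that $\sqrt n(\hat\beta^{\mathrm E}-\tilde\beta)\to0$ in probability.

Since $\tilde\beta-\beta_0$ is the projection of $\hat\beta^{\mathrm C}-\beta_0$ onto $M$,

$$
\sqrt n(\tilde\beta-\beta_0)_{\mathcal A}=(H_{\mathcal A\mathcal A}/n)^{-1}\{(H/n)\sqrt n(\hat\beta^{\mathrm C}-\beta_0)\}_{\mathcal A}. \tag{A4}
$$

By (2), the vector in braces converges in distribution to $N(0,I)$, and Slutsky's theorem gives (3). Finally, (3) shows that for $j\leqslant s$ the estimate $\hat\beta^{\mathrm E}_j$ has a nonzero limit in probability. Together with $\mathrm{pr}(\hat\beta^{\mathrm E}\in M)\to1$, this gives $\mathrm{pr}(\hat{\mathcal A}=\mathcal A)\to1$. $\square$

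*Proof of Corollary* 1. Define $a$ and $b$ as above for every $\lambda$. Both are proportional to $\lambda$, while $z$, $\tilde\beta$ and the event on which we work do not involve $\lambda$. The ratio $a/b$ is free of $\lambda$ and is $O_P(n^{-\gamma/2})$, and at $\lambda=\lambda_n$ we have $b\to\infty$ in probability. Hence, with probability tending to one, $b>a+z$ for all $\lambda\geqslant\lambda_n$. On this event (A1)–(A3) give $\hat\beta^{\mathrm E}\in M$ and

$$
\sum_{j=1}^p|\hat\beta^{\mathrm E}_j-\tilde\beta_j|\leqslant\frac{2ka}{\sqrt n}
$$

for all such $\lambda$. The supremum of the right-hand side over $\lambda\leqslant\mu_n$ is $O_P(\mu_n/n)=o_P(1)$. By (A4), $\tilde\beta\to\beta_0$ in probability. With probability tending to one, therefore, no coordinate of $\hat\beta^{\mathrm E}_{\mathcal A}$ vanishes anywhere on $[\lambda_n,\mu_n]$. $\square$

## REFERENCES

Amann, N. & Schneider, U. (2018). Asymptotic confidence regions based on the adaptive lasso with partial consistent tuning. arXiv:1810.02665.

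Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–20.

Bühlmann, P. & van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Heidelberg: Springer.

Burke, J. V. (1991). An exact penalization viewpoint of constrained optimization. *SIAM J. Contr. Optimiz.* **29**, 968–98.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. New York: Wiley.

Cox, D. R. (1972). Regression models and life-tables (with Discussion). *J. R. Statist. Soc.* B **34**, 187–220.

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993–2010.

Huang, J., Ma, S. & Zhang, C.-H. (2008). Adaptive lasso for sparse high-dimensional regression models. *Statist. Sinica* **18**, 1603–18.

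Knight, K. & Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356–78.

Suzuki, T. & Yoshida, N. (2018). Penalized least squares approximation methods and their applications to stochastic processes. arXiv:1811.09016.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

Wang, H. & Leng, C. (2007). Unified lasso estimation by least squares approximation. *J. Am. Statist. Assoc.* **102**, 1039–48.

Zhang, H. H. & Lu, W. (2007). Adaptive lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

Zhang, J., Jeng, X. J. & Liu, H. (2008). Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.

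Zou, H. (2008). A note on path-based variable selection in the penalized proportional hazards model. *Biometrika* **95**, 241–7.
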